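# Locally Optimal Frontier Search for Safe Hyper-Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing sharp but calibrated kernel hyper-parameters for safe Bayesian optimization amounts to minimizing a monotone function of two variables under a monotone black-box constraint. The frontier search of Rothfuss et al. reaches accuracy $\epsilon$ with $O(\epsilon^{-1.59})$ queries, and classical staircase search needs $O(1/\epsilon)$. We give a deterministic, parameter-free algorithm whose guarantee holds problem by problem. Up to a factor $O(\log(2/\eta))$, it matches the best randomized algorithm that is told the problem in advance, apart from a distortion of the axes by $\eta$ and a shift of the optimal value by $2\epsilon$. The factor does not depend on $\epsilon$, and its dependence on $\eta$ is optimal. For Lipschitz objectives the algorithm always uses $O(1/\epsilon)$ queries, which improves to $O(\epsilon^{-1/2})$ under quadratic growth and to $O(\log(1/\epsilon))$ at sharp minima.

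## 1 Introduction

Safe Bayesian optimization is only as reliable as the confidence intervals of its Gaussian process models. Rothfuss, Koenig, Rupenyan and Krause [1] therefore select the kernel lengthscale and variance from offline data, minimizing the average predictive standard deviation subject to a calibration constraint. Each evaluation of these quantities is expensive. Their main theorem shows that, when both are monotone, $O(\epsilon^{-1.59})$ evaluations suffice. Classical methods for sorted matrices lower the exponent to 1, which is the best possible in the worst case. This leaves open how many queries a *given* problem needs, and whether one algorithm can attain that number everywhere.

We answer this in a local minimax sense with *product frontier search* (PFS). The algorithm repeatedly picks the most promising cell of a grid and bisects its entire row and its entire column. No two selected cells then have the same horizontal interval or the same vertical interval. We show that any correct algorithm must spend a constant amount of work per selected cell, on average, even if it knows the problem up to a slight distortion. The run of PFS thus supplies its own lower bound (Theorem 2). We also derive explicit rates (Theorem 1), show that they are tight for objectives with slopes bounded below (Theorem 3), and show that neither relaxation in our benchmark can be dropped (Proposition 1).

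## 2 Related Work

**Monotone search and optimization.** An upward-closed subset of an $n\times n$ grid can be learned with $\Theta(n)$ queries, for example by the staircase ("saddleback") walk; see Linial and Saks [2] and Gafni [3]. Evaluating the objective at its minimal points solves our problem with $O(1/\epsilon)$ queries, so we do not claim this worst-case rate as new. Selecting the corner with the best bound is the principle of polyblock methods [4]. Our contribution is the refinement rule and its optimality on each problem.

**Instance-dependent complexity.** For Lipschitz optimization over a known domain, bounds in terms of near-optimal sets appear in [5, 6, 7], and Zhao [8] recently removed a logarithmic gap in the lower bound. Theorem 1 is in this style. For monotone problems such sums can overestimate the cost exponentially (Section 6). Baran and Demaine [9] and Gaillard et al. [10] match the best certificate up to logarithmic factors, for black-box curves and univariate monotone functions respectively. In our setting this is impossible (Proposition 1). Our benchmark instead adapts the order-oblivious optimality of Afshani et al. [11] and the local alternatives of Cai and Low [12].

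**Techniques.** Splitting both sides of a cell parallels the matching argument for vertex cover and the witness sets of [13]. We also use doubling search [14], the amortization of list splitting from [15], and a variant of the three-lattice argument [16].

## 3 Problem Statement and Background

### 3.1 Problem Statement

Order $\mathcal Z=[0,1]^2$ coordinatewise. A *problem* $(s,c)$ consists of nondecreasing functions $s,c:\mathcal Z\to\mathbb R$, with $s$ continuous and $c(1,1)\ge1$. Its feasible set and optimal value are
$$F=\{z: c(z)\ge 1\},\qquad s^*=\inf_{z\in F}s(z).$$
A query at $z$ returns $s(z)$ and $c(z)$. Given $\epsilon>0$, a possibly randomized algorithm *solves* the problem if, with probability at least $2/3$, it stops and returns some $\hat z\in F$ with $s(\hat z)\le s^*+\epsilon$.

### 3.2 Frontier Search

In [1], $s$ is $L$-Lipschitz on a box with corners $z^l,z^u$. Mapping the box to $\mathcal Z$ and dividing $s$ by $L\|z^u-z^l\|$ gives
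$$|s(z)-s(z')|\le\|z-z'\|_\infty. \tag{1}$$
In these units, Theorem 1 of [1] guarantees accuracy $\epsilon$ after $3^{\lceil\log_2(1/\epsilon)\rceil}$ queries. (The accuracy is printed there with a factor $1/\epsilon$, but the halving argument in the proof shows that $\epsilon$ is meant.) We assume (1) only where stated.

## 4 Searching the Frontier on a Product Grid

### 4.1 Refining whole rows and columns

A *dyadic interval* has the form $[m2^{-j},(m+1)2^{-j}]$ with $m\in\mathbb Z$ and $j\ge0$. PFS keeps a partition of each axis into dyadic intervals. Their products are *cells*, written $[p,q]$ with lower vertex $p$ and upper vertex $q$. A cell is *active* if $q\in F$. An active cell is a *corner cell* if it has no active neighbor to its left or below it.

> **Algorithm 1: Product frontier search (PFS)**
>
> Start with the single active cell $\mathcal Z$. Never repeat a query. For $k=1,2,\dots$:
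>
> 1. Query the lower vertex of every corner cell.
> 2. Select a corner cell $[p^k,q^k]=I_k\times J_k$ with the smallest $s(p^k)$. Query $q^k$.
> 3. Report the best point $\hat z^k$ among $q^1,\dots,q^k$, and the gap $\Delta_k=s(\hat z^k)-s(p^k)$.
> 4. Bisect $I_k$ in the first partition and then $J_k$ in the second. After each bisection, update the active cells by doubling search (Appendix A).

The algorithm needs neither $L$ nor $\epsilon$. The gap certifies its answer, and a round has constant amortized cost.

**Lemma 1.** *We have $s(p^1)\le s(p^2)\le\dots\le s^*$. Hence $\Delta_k$ is nonincreasing and $s(\hat z^k)-s^*\le\Delta_k$. The intervals $I_k$ are distinct, and so are the $J_k$.*

**Lemma 2.** *When PFS reports in round $k+1$, it has made at most $2+13k$ queries.*

### 4.2 Explicit rates

Let $N_\epsilon(s,c)$ be the number of queries made when PFS first reports a gap of at most $\epsilon$. Put $\mathcal Z_h=\{z\in F:s(z)\le s^*+h\}$. For an axis $a\in\{1,2\}$, let $n_a(h)$ count the positive multiples of $h$ that occur as the $a$-th coordinate of a point of $\mathcal Z_h$. Define
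$$S_\epsilon=\sum_{j\ge0:\;2^{-j}>\epsilon}\big(n_1(2^{-j})+n_2(2^{-j})\big).$$

**Theorem 1.** *Assume (1) and let $\epsilon\in(0,1)$. Then*
$$N_\epsilon\le 2+13S_\epsilon<52/\epsilon .$$
*Moreover, as $\epsilon\to0$:*

- *If $F$ is closed and the minimizer is unique, then $N_\epsilon=o(1/\epsilon)$.*
- *If $\operatorname{diam}\mathcal Z_h=O(h^\gamma)$, then $N_\epsilon=O(\epsilon^{\gamma-1})$ for $0<\gamma<1$, and $N_\epsilon=O(\log(1/\epsilon))$ for $\gamma=1$.*

## 5 Optimality on Every Problem

### 5.1 Measuring the difficulty of one problem

We compare PFS with algorithms designed for the problem at hand, which face only a small uncertainty about the axes.

**Definition 1 (Warp).** Let $\eta\in(0,1]$. An *$\eta$-stretch* is a function $g:[0,1]\to\mathbb R$ with difference quotients in $[1,1+\eta]$, $g(0)\le0$ and $g(1)\ge1$. An *$\eta$-warp* is a map $\psi(z)=(\psi_1(z_1),\psi_2(z_2))$, where each $\psi_a$ is an $\eta$-stretch $g_a$ clipped to $[0,1]$.

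A warp is monotone, maps $\mathcal Z$ onto itself, and moves each coordinate by at most $\eta$. The warped problem $(s\circ\psi,c\circ\psi)$ has the same optimal value as $(s,c)$. The identity is a warp.

**Definition 2 (Local complexity).** An algorithm is *admissible for $s$* if it solves $(s\circ\psi,c')$ for every $\eta$-warp $\psi$ and every constraint $c'$. Let
$$Q_{\epsilon,\eta}(s,c)=\inf_{A\text{ admissible for }s}\ \sup_{\psi}\ \mathbb E\big[\text{queries of $A$ on }(s\circ\psi,c\circ\psi)\big].$$
For $s^*\le t\le s(1,1)$, fix a *trimmed* constraint $c_t$, that is, a monotone function with feasible set $F\cap\{s\ge t\}$. For example, take $c_{s^*}=c$ and $c_t=\min\{c,1+s-t\}$ for $t>s^*$. Set
$$\mathrm{OPT}_{\epsilon,\eta}(s,c)=\sup\big\{Q_{\epsilon,\eta}(s,c_t):\ s^*\le t\le\min\{s^*+2\epsilon,\,s(1,1)\}\big\}.$$

The competitor may depend on $s,c,t,\epsilon$ and $\eta$. It may randomize, err with probability $1/3$, and be arbitrarily slow on other problems.

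### 5.2 Matching the local complexity

Our main result needs no Lipschitz assumption and has the same accuracy $\epsilon$ on both sides.

**Theorem 2.** *There is an absolute constant $C$ such that for every problem $(s,c)$, every $\epsilon>0$ and every $\eta\in(0,1]$,*
$$N_\epsilon(s,c)\ \le\ \sup_{\eta\text{-warps }\psi}N_\epsilon(s\circ\psi,c\circ\psi)\ \le\ 2+C\log_2(2/\eta)\,\mathrm{OPT}_{\epsilon,\eta}(s,c).$$

The proof in Appendix B has two parts. First, for each cell $I_k\times J_k$ selected by PFS, a correct algorithm must, with constant probability, query a point whose first coordinate is in $I_k$ or whose second is in $J_k$. Second, although one query could serve many nested intervals, a suitable random warp limits it to $O(\log(2/\eta))$ new ones in expectation.

If the slopes of $s$ are bounded below, trimming is unnecessary and $S_\epsilon$ is itself a lower bound, up to an additive logarithm.

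**Theorem 3.** *Assume (1), and that $s(z')-s(z)\ge\mu\|z'-z\|_\infty$ for all $z\le z'$, where $\mu>0$. Then, for an absolute constant $C$ and all $\epsilon\in(0,1)$, $\eta\in(0,1]$,*
$$S_\epsilon\le\frac C\mu\Big(\log_2(2/\eta)\,Q_{\epsilon,\eta}(s,c)+\log_2(2/\epsilon)\Big).$$

In general, both the trimming and the factor $\log(2/\eta)$ are needed, whatever the algorithm.

**Proposition 1.** *There are finite families of problems satisfying (1) with the following properties.*

*(a) For each $\epsilon\le1/10$, there is a family whose members have $Q_{\epsilon,\eta}=O(\log(1/\epsilon))$ for all $\eta$, while every algorithm that solves them all needs $\Omega(1/\epsilon)$ expected queries on some member.*

*(b) For each $\eta\le1/100$ and $\epsilon=5\eta$, there is a family whose members have $\mathrm{OPT}_{\epsilon,\eta}\le2$, while every algorithm that solves them all needs $\Omega(\log(1/\eta))$ expected queries on some member.*

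Part (a) also shows that randomization cannot improve the worst-case rate of Theorem 1.

## 6 Examples

The staircase walk takes $\Theta(1/\epsilon)$ queries on each of the following problems.

**Smooth tangency.** Let $s=(z_1+z_2)/2$ and $F=\{z_1z_2\ge1/4\}$. The projections of $\mathcal Z_h$ are intervals of length $\Theta(\sqrt h)$, so $S_\epsilon=\Theta(\epsilon^{-1/2})$. PFS attains this order. By Theorem 3, for fixed $\eta$, no competitor achieves a smaller order.

**Sharp corner.** With the same $s$ and $F=\{z\ge r\}$, we have $\operatorname{diam}\mathcal Z_h=O(h)$. Thus $N_\epsilon=O(\log(1/\epsilon))$.

**An irrelevant hyper-parameter.** Let $s=z_1$ and $F=\{z_1\ge1/3\}$. A whole segment is optimal and $S_\epsilon=\Theta(1/\epsilon)$. However, there is only one corner cell, and its width halves in each round, so $N_\epsilon=O(\log(1/\epsilon))$. Counting near-optimal points therefore does not suffice to prove Theorem 2.

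## 7 Summary and Discussion of Limitations

PFS attains the optimal worst-case rate for the problem of [1] and, for fixed $\eta$, is within a constant factor of the local complexity of every problem. Like the theorem it improves, our analysis concerns two hyper-parameters, exact evaluations and exact monotonicity. For calibration as a function of the lengthscale, [1] supports monotonicity only empirically. Our constants are not optimized: $C$ is large, and at coarse accuracies $52/\epsilon$ exceeds the bound of [1]. We have not run experiments.

## A Product Frontier Search

**Proof of Lemma 1.** From any active cell, moving left or down through active cells leads to a corner cell. So $s(p^k)$ is the minimum of $s(p)$ over all active cells $[p,q]$ of round $k$. Every feasible point lies in an active cell, which gives $s(p^k)\le s^*$. Every active cell of round $k+1$ lies inside an active cell of round $k$, which gives $s(p^k)\le s(p^{k+1})$. Finally, a bisected interval never returns to its partition. ∎

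**Updating the active cells.** Label each column by its right endpoint $x$ and each row by its upper endpoint $y$. By monotonicity, the labels can be arranged in a single word in which the column labels increase, the row labels decrease, and $y$ precedes $x$ exactly when $(x,y)\in F$. This word determines the active cells. A *run* is a maximal block of labels from one axis.

Bisecting a column adds one label $x$, whose position among the column labels is known. It remains to place $x$ within one block of $m\ge0$ row labels, splitting that block into parts of sizes $m_1$ and $m_2$. A query at $(x,y)$ compares $x$ with $y$. Rows are treated symmetrically.

Let $r=\min\{m_1,m_2\}$. If $m=0$, no query is needed. Otherwise, a comparison with the label at position $\lceil m/2\rceil$ identifies an end of the block whose part has size $r$. From that end, probe positions $1,3,7,\dots$ until one lies beyond the split or outside the block, and finish by binary search. The insertion costs at most
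$$2+2\log_2(1+r)\quad\text{queries.}\tag{2}$$

**Proof of Lemma 2.** Let $\Phi$ be the sum of $\log_2(1+\text{length})$ over all runs. If $r=0$, no run is split and $\Phi$ does not decrease. If $r\ge1$, one run is split and a run of length one is created, so $\Phi$ increases by
$$1+\log_2\frac{(1+m_1)(1+m_2)}{1+m_1+m_2}\ \ge\ \log_2(1+r).$$
Initially $\Phi=2$. After $2k$ insertions, $\Phi$ is at most the number of labels, $2k+2$. By (2), these insertions cost at most $4k+4k=8k$ queries.

A cell $[p,q]$ is a corner cell exactly when all three of the following hold:

- $q\in F$;
- $p_1=0$ or $(p_1,q_2)\notin F$;
- $p_2=0$ or $(q_1,p_2)\notin F$.

These conditions do not involve the rest of the grid. So after a round, any new corner cell lies in one of the two new columns or two new rows. Each row and each column holds at most one corner cell. Steps 1 and 2 therefore cost at most five queries per round, and two in the first round. The total is at most $2+5k+8k$. ∎

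**Proof of Theorem 1.** Consider a round with $\Delta_k>\epsilon$, and let $h=\max\{|I_k|,|J_k|\}$. By (1),
$$\epsilon<\Delta_k\le s(q^k)-s(p^k)\le h.$$
Since $s(p^k)\le s^*$, we also get $q^k\in\mathcal Z_h$. Charge the round to a side of length $h$. Its right endpoint is counted by $n_1(h)$ or $n_2(h)$, and by Lemma 1 no interval of an axis is charged twice. So there are at most $S_\epsilon$ such rounds, and Lemma 2 gives $N_\epsilon\le2+13S_\epsilon$.

From $n_a(h)\le1/h$ we obtain $S_\epsilon\le2(2^{\lceil\log_2(1/\epsilon)\rceil}-1)<4/\epsilon-2$. The remaining claims follow by summing $n_a(h)\le1+\operatorname{diam}(\mathcal Z_h)/h$ over dyadic $h>\epsilon$. For the first of them, the compact sets $\mathcal Z_h$ decrease to a single point, so their diameters tend to zero. ∎

## B Local Lower Bounds

### B.1 Queries that every algorithm must make

**Lemma 3.** *Let $(s,c)$ be a problem, $A$ admissible for $s$, and $\psi$ an $\eta$-warp. Suppose $s(r)<s^*-\epsilon$. Then, with probability at least $1/3$, the run of $A$ on $(s\circ\psi,c\circ\psi)$ queries some $z$ with $\psi(z)\ge r$ and $\psi(z)\notin F$.*

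*Proof.* Let $c'=\max\{c,1\}$ on $\{w\ge r\}$, and $c'=c$ elsewhere. This function is monotone and differs from $c$ only on $\{w\ge r\}\setminus F$. A correct output for $c\circ\psi$ has objective value at least $s^*$. Since $\psi$ is onto, a correct output for $c'\circ\psi$ has value at most $s(r)+\epsilon<s^*$.

Run $A$ on both problems with the same random seed. With probability at least $1/3$, both outputs are correct and hence different. The first run must then have queried a point at which the two problems differ. ∎

### B.2 Separating dyadic intervals

For a dyadic interval $I$, let $3I$ be the open interval with the same center and three times the length.

**Definition 3 (Separated family).** A finite family of dyadic intervals is *separated* if each member $I$ has an open interval $U_I$, its *zone*, with the properties below. Here $V_I$ is the open interval left after removing a piece of length $|I|$ from each end of $U_I$.

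1. $3I\subseteq V_I$.
2. If $I'\ne I$ and $|I'|\le|I|$, then $U_{I'}\subseteq V_I$ or $U_{I'}\cap U_I=\emptyset$.
3. The union of the zones contained in $V_I$ has length at most $|I|$.

Every subfamily of a separated family is separated.

**Lemma 4.** *Any $K$ distinct dyadic intervals contain a separated subfamily of size at least $K/120$.*

*Proof.* Classify $I=2^{-j}[m,m+1]$ by $j\bmod4$ and $m\bmod15$, and keep the largest of the 60 classes. Put $W_I=2^{-j}(m-7,m+8)$. For a residue $\rho$ common to the class, $W_I$ is a gap between consecutive points of $2^{-j}(\rho+15\mathbb Z)$. Since $16\equiv1\pmod{15}$, this set of points is contained in $2^{-j-4}(\rho+15\mathbb Z)$. The $W_I$ are therefore nested or disjoint, and form a forest under inclusion.

A forest has fewer edges than nodes, so at least half of the nodes have at most one child. Keep those. For a kept $I$, let $W'$ be the child of $W_I$ in this forest, or the empty set if there is none. It contains every smaller $W_{I'}$ that meets $W_I$, and $|W'|\le\frac{15}{16}|I|$.

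Divide $W_I$ into 15 closed pieces of length $|I|$. Six lie on each side of $3I$, and $W'$ meets at most two pieces. Choose on each side a piece that misses $W'$. Let $U_I$ be the open interval spanned by the two chosen pieces, so that $V_I$ is the open interval between them.

Property 1 holds by construction. The interval $W'$ misses both pieces, so it lies in $V_I$ or is disjoint from $U_I$. This gives property 2. The zone of a longer interval has length at least $80|I|$ and cannot fit in $V_I$. So every zone inside $V_I$ lies in $W'$, which gives property 3. ∎

### B.3 Hiding the intervals with a random stretch

**Lemma 5.** *Let $\mathcal I$ be separated, $\eta\in(0,1]$ and $\beta=6+\log_2(1/\eta)$. There is a random $\eta$-stretch $g$ with the following property. Suppose a procedure, whose own randomness is independent of $g$, adaptively evaluates $g$ at $T$ points. Let $H$ be the number of $I\in\mathcal I$ such that some observed value lies in $3I$. Then $\mathbb E H\le\beta\,\mathbb E T$.*

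*Proof.* **Construction.** Let $\theta=\eta/8$. Let $b_I$ be the continuous function that equals $|I|$ on $V_I$, vanishes outside $U_I$, and is linear on the two end pieces. With independent $\xi_I$ uniform on $[-1,1]$, define
$$\phi(w)=w+\theta\sum_{I\in\mathcal I}\xi_Ib_I(w),\qquad \lambda(x)=(1+4\theta)x-2\theta,\qquad g=\phi^{-1}\circ\lambda .$$
By property 2, end pieces of different zones do not overlap. So $\phi$ has slopes in $[1-\theta,1+\theta]$, and $g$ has slopes in
$$\Big[\frac{1+4\theta}{1+\theta},\frac{1+4\theta}{1-\theta}\Big]\subseteq[1,1+\eta].$$
The zones form a forest under inclusion. Since $|U_I|\ge2|I|$, property 3 shows that $|I|$ at least halves from parent to child. Thus $|\phi(w)-w|\le2\theta$, which gives $g(0)\le0$ and $g(1)\ge1$. Hence $g$ is an $\eta$-stretch.

Evaluating $\phi$ at the endpoints of $U_I$ shows that its image is a translate:
$$\phi(U_I)=U_I+\theta\sum_{J\text{ proper ancestor of }I}\xi_J|J|. \tag{3}$$

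**What an evaluation reveals.** Say that an evaluation at $x$ *opens* $I$ if $g(x)\in U_I$, that is, if $\lambda(x)\in\phi(U_I)$. By property 1, $H$ is at most the number of intervals ever opened.

Tell the procedure which intervals it opens, together with their variables $\xi_I$. These data determine $g(x)$, because all other $b_I$ vanish there. By (3), the opened intervals can be found by descending the forest, reading $\xi_I$ only once $I$ is known to be opened. Therefore, conditional on the history, the variables of the unopened intervals remain independent and uniform.

**The gain from one evaluation.** Condition on the history and on the next point $x$. These determine whether the descent reaches a previously unopened interval and, if it does, the first such interval $I$.

For $m\ge1$, let $D_m$ be the union of the zones $m$ generations below $I$. Property 3 gives $|D_1|\le|I|$ and $|D_{m+1}|\le|D_m|/2$. More than $m$ new intervals are opened only if $\lambda(x)\in\phi(D_m)$. By (3),
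$$\phi(D_m)=D_m'+\theta|I|\,\xi_I,$$
where $D'_m$ does not depend on $\xi_I$ and has length at most $2^{1-m}|I|$. Conditioning also on all variables other than $\xi_I$, this event has probability at most $2^{-m}/\theta$. The expected number of newly opened intervals is thus at most
$$1+\sum_{m\ge1}\min\{1,2^{-m}/\theta\}\ \le\ 3+\log_2(1/\theta)=\beta .$$
Whether an $n$-th evaluation takes place is decided by the preceding history. Summing over $n$ gives $\mathbb EH\le\beta\sum_{n\ge1}\Pr(T\ge n)=\beta\,\mathbb ET$. ∎

### B.4 Proof of Theorem 2

Run PFS on $(s\circ\psi^0,c\circ\psi^0)$, where $\psi^0$ is any $\eta$-warp, with stretches $g^0_1,g^0_2$. Suppose $\Delta_K>\epsilon$. By Lemma 2 and $\beta\le6\log_2(2/\eta)$, it suffices to prove
$$K\le6\cdot120^2\,\beta\,\mathrm{OPT}_{\epsilon,\eta}(s,c).\tag{4}$$

**One trimming level serves all rounds.** Write $\bar p^k=\psi^0(p^k)$ and $\bar q^k=\psi^0(q^k)$. Let
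$$u=\min_{k\le K}s(\bar q^k),\qquad t=\min\{u,\,s^*+2\epsilon\}.$$
Then $t$ lies in the range of Definition 2, and every $\bar q^k$ with $k\le K$ is feasible for $c_t$. Lemma 1 and $\Delta_K>\epsilon$ give both $s(\bar p^k)\le s(\bar p^K)<u-\epsilon$ and $s(\bar p^k)\le s^*$. Hence $s(\bar p^k)<t-\epsilon$.

By continuity, there is $\delta>0$ such that the points $r^k$ with coordinates $r^k_a=\min\{1,\bar p^k_a+\delta\}$ also satisfy $s(r^k)<t-\epsilon$. The optimal value of $(s,c_t)$ is at least $t$, so Lemma 3 applies to this problem and each $r^k$.

**Each round yields a pair of intervals.** Suppose $w\ge r^k$ is infeasible for $c_t$. Then $w\not\ge\bar q^k$, so $\bar p^k_a<w_a<\bar q^k_a$ for some axis $a$. For this axis,
$$w_a\in(0,1)\qquad\text{and}\qquad g^0_a(p^k_a)<w_a<g^0_a(q^k_a).\tag{5}$$

Let $h=|I_k|$, and put $I_k'=[mh,(m+1)h]$, where the integer $m$ satisfies $(m-1)h\le g_1^0(p_1^k)<mh$. The slopes of $g^0_1$ are at most 2, so the interior of $g^0_1(I_k)$ lies in $3I'_k$. They are at least 1, so distinct $I_k$ of equal length receive distinct $m$. By Lemma 1, $I_1',\dots,I_K'$ are therefore distinct. Define distinct intervals $J'_1,\dots,J_K'$ from $g_2^0$ in the same way.

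**Hiding the pairs.** Apply Lemma 4 to the $I'_k$, and then to the $J'_k$ whose indices survive. This gives a set $\mathcal K$ of at least $K/120^2$ indices on which both families are separated. Draw independent stretches $g_1,g_2$ from Lemma 5 for these two families, and let $\psi$ be the resulting warp.

Run any admissible $A$ on $(s\circ\psi,c_t\circ\psi)$, and let $T$ be its number of queries. Note that $\psi_a(z_a)\in(0,1)$ implies $\psi_a(z_a)=g_a(z_a)$. By Lemma 3 and (5), for each $k\in\mathcal K$, with probability at least $1/3$ some query $z$ satisfies
$$g_1(z_1)\in3I'_k\qquad\text{or}\qquad g_2(z_2)\in3J'_k .$$

Treating $g_2$ as internal randomness, the run can be simulated with one evaluation of $g_1$ per query. The same holds with the axes exchanged. Applying Lemma 5 to each axis gives
$$|\mathcal K|/3\le2\beta\,\mathbb ET .$$
Now $\mathbb ET$ is at most the supremum over warps of the expected cost of $A$. Taking the infimum over $A$ yields $K\le6\cdot120^2\beta\,Q_{\epsilon,\eta}(s,c_t)$, which proves (4). ∎

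### B.5 Proof of Theorem 3

By symmetry, assume that the first axis contributes at least half of $S_\epsilon$. There are then at least $S_\epsilon/2$ pairs $(h,x)$ such that $h=2^{-j}>\epsilon$, $x$ is a positive multiple of $h$, and some $q\in\mathcal Z_h$ has $q_1=x$. Let $\kappa$ be the power of two in $[2/\mu,4/\mu)$, and let $\ell=\lceil\log_2(1/\epsilon)\rceil$. Discard the at most $\kappa\ell$ pairs with $x\le\kappa h$.

For a remaining pair, put $r=(x-\kappa h,q_2)$. Then $s(r)\le s^*+h-\mu\kappa h<s^*-\epsilon$. Since $q$ is feasible, every infeasible $w\ge r$ has
$$w_1\in[x-\kappa h,x)\subseteq(0,1)\cap3I,$$
where $I=[v,v+\kappa h]$ is the dyadic interval with $v<x\le v+\kappa h$. Each $I$ arises from at most $\kappa$ pairs, so we obtain at least $S_\epsilon/(2\kappa)-\ell$ distinct intervals.

Select a separated subfamily by Lemma 4. Warp the first axis as in Lemma 5 and leave the second unchanged. By Lemma 3, an admissible algorithm hits each selected $3I$ with probability at least $1/3$. As in B.4, we conclude that
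$$\frac{S_\epsilon}{2\kappa}-\ell\le360\,\beta\,Q_{\epsilon,\eta}(s,c).$$
Since $\kappa<4/\mu$, the theorem follows. ∎

## C Proof of Proposition 1

Suppose an algorithm solves every member of a family with at most $M$ expected queries. Abort it if it tries to make more than $3M$ queries. By Markov's inequality, it still succeeds on each member with probability at least $1/3$. We use this truncated algorithm in both lower bounds.

**(a)** Let $n=\lceil1/(2\epsilon)\rceil-1$, so that $\epsilon<1/(2n)$. Define
$$s(z)=\tfrac12\max\{z_1+z_2,\,1-1/n\},\qquad F_0=\{z_1+z_2\ge1\}.$$
For $1\le i\le n$, let $r^i=\big(\frac{i-1}n,\frac{n-i}n\big)$ and $R_i=\{z\ge r^i\}\setminus F_0$. The sets $R_i$ are disjoint, since $z\in R_i$ forces $z_1\in[\frac{i-1}n,\frac in)$. The $i$-th problem has objective $s$, and its constraint is the indicator of $F_0\cup R_i$. All its correct outputs lie in $R_i$.

Whenever the truncated algorithm succeeds on problem $i$, its run with the same seed on the indicator of $F_0$ queries or outputs a point of $R_i$. That run involves at most $3M+1$ points. Hence $3M+1\ge n/3$, and $M=\Omega(1/\epsilon)$.

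A competitor who knows $i$ can evaluate $\psi_1$, because $s(\psi(x,1))=(1+\psi_1(x))/2$, and likewise $\psi_2$. Both maps are monotone, onto and 2-Lipschitz. Two bisections with $O(\log(1/\epsilon))$ queries therefore find $z$ with $r^i\le\psi(z)\le r^i+(\epsilon,\epsilon)$. The objective at $z$ is within $\epsilon$ of its unconstrained minimum. The competitor returns $z$ if it is feasible, and otherwise runs PFS. This algorithm is admissible, and on warps of problem $i$ it never calls PFS.

**(b)** Let $s(z)=z_1$, and let the constraint be the indicator of $\{z_1\ge\tau\}$. Take at least $1/(12\eta)$ values $\tau\in[1/4,3/4]$, spaced $6\eta$ apart. These problems have disjoint sets of correct outputs. Each query has only two possible answers across the family, so for a fixed seed the truncated algorithm has at most $2^{3M}$ possible outputs. Hence $2^{3M}\ge1/(36\eta)$, and $M=\Omega(\log(1/\eta))$.

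Trimming at level $t$ gives the feasible set $\{z_1\ge t\}$. A competitor who knows $t$ queries $(t+\eta,1)$ and $(t-2\eta,1)$. Suppose the first point is feasible and the second is not. Then, for any monotone constraint and any warp, the optimal value is at least $t-3\eta$, while the first point has value at most $t+2\eta$. In this case the competitor returns the first point, and otherwise it runs PFS. This algorithm is admissible and stops after two queries on every warp of the trimmed problem. Thus $\mathrm{OPT}_{5\eta,\eta}\le2$. ∎
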